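# SECOND ORDER OPTIMALITY CONDITIONS AND CURVATURE MEASURES FOR SEMILINEAR ELLIPTIC CONTROL PROBLEMS WITH FINITELY MANY STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control problems for monotone semilinear elliptic equations in dimension $N\ge2$ with finitely many state constraints. The control sets are bounded but otherwise arbitrary. The data are of class $C^2$ in the state and satisfy a Lipschitz estimate at the reference control. We consider every lattice norm that is dominated by the $L^2$ norm and compact in a negative Sobolev space attached to the problem. For each of them we characterize the quadratic growth of the violation function and, in the normal case, of the cost on the feasible set. The characterization consists of a growth condition for the integrated Hamiltonian and a second order condition that does not depend on the norm. No Legendre condition and no structure of the switching set are assumed. Under a regularity assumption weaker than that of Casas and Mateos, the second order condition becomes the positivity of integrals with respect to certain curvature measures, which may be fractal. The sufficient condition of Casas and Mateos is a particular case.

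**Key words.** second order optimality conditions, control of elliptic equations, state constraints, strong minimum, capacity

**AMS subject classifications.** 49K20, 49J53, 35J61

## 1. Introduction.

This paper has two purposes. The first is to characterize quadratic growth in semilinear elliptic control problems with finitely many state constraints, without structural assumptions on the control under study. The second is to identify the object that replaces the second derivative of the Lagrangian in this generality.

Our starting point is a theorem of Casas and Mateos [5, Theorem 4.3]. It concerns a scalar control subject to bounds, data of class $C^2$, and state constraints satisfying a linear independence condition. It assumes that the second derivative of the Hamiltonian with respect to the control is uniformly positive where the first derivative is small, and that the second derivative of the Lagrangian is positive on the nonzero critical directions. Its conclusion is quadratic growth in $L^2$ on an $L^\infty$ neighborhood of the control.

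Larger neighborhoods were obtained by Casas and Tröltzsch [6]. Bayen, Bonnans, and Silva [2] characterized $L^2$ growth for strong minima under bound constraints, and Bayen and Silva [3] gave sufficient conditions for parabolic problems with integral state constraints. Bang-bang controls require a weaker norm; see Casas, Wachsmuth, and Wachsmuth [7]. Christof and Wachsmuth [9] proved an abstract no-gap theorem under a nondegeneracy condition. They evaluated its curvature term as a surface integral for smooth switching functions, and Wachsmuth and Wachsmuth [22] extended this approach to convex integrands. Recent contributions include [14] and [21]. For ordinary differential equations, the growth of the violation function was characterized by Milyutin and Osmolovskii [18] and Osmolovskii [19] under regularity assumptions on the control constraints; see also [4]. For general control sets, necessary conditions are given in [12], [15], and separate necessary and sufficient conditions in [17].

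Each of the explicit characterizations just mentioned is tied to one growth function and to a particular structure of the control constraints or of the switching set. We remove these restrictions under assumptions (A1)–(A3) below, which allow nonconvex control sets and data that are not differentiable in the control.

- Theorem 3.1 characterizes the growth of the violation function in every admissible norm (Definition 2.1), with no constraint qualification. The second order condition is the same for all these norms. When growth holds, the violation function is bounded above and below by multiples of the integrated excess of the Hamiltonian.
- Theorem 3.2 transfers the characterization to the cost on the feasible set when the control is normal.
- Theorem 4.4 gives a second order condition with one multiplier, in terms of integrals with respect to measures that vanish on sets of zero capacity. Together with the growth of the Hamiltonian it is always sufficient, and both are necessary under the regularity assumption (4.6).

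The $L^1$ norm is not admissible. Since every admissible norm dominates it, we obtain sufficient conditions for $L^1$ growth in all dimensions $N\ge2$, but not a characterization of it.

Several ideas are borrowed. The violation function, and the use of a growth function adapted to the Hamiltonian, come from [18]. The splitting into a nondegeneracy condition and a directional condition appears in [9]. Conjugation of second order difference quotients and its use for integral functionals go back to the theory of epi-derivatives [11], [16]. The representation of local functionals by measures that vanish on polar sets is due to Dal Maso [10].

Section 2 states the problem and an expansion of the Lagrangian. Section 3 contains the general characterization, and section 4 introduces the curvature measures. In section 5 we compute them in several cases, recover the theorem of [5], and show that the classical condition is no longer sufficient when there are two controls.

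## 2. The control problem.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with a $C^1$ boundary $\Gamma$, and fix $p>N$. Let
$$Ay=-\sum_{i,j=1}^N\partial_{x_j}[a_{ij}\partial_{x_i}y]+a_0y$$
be uniformly elliptic, with $a_{ij}\in C(\bar\Omega)$, $0\le a_0\in L^{Np/(N+p)}(\Omega)$, and $a_0\not\equiv0$. Its bilinear form is denoted by $a$.

Let $\mathbb U$ be a complete separable metric space. Let $U(x)\subset\mathbb U$, $x\in\Omega$, be nonempty sets of uniformly bounded diameter whose graph is Lebesgue $\times$ Borel measurable, and let $\mathcal U$ be the set of their measurable selections. The problem is
$$
(\mathrm P)\quad\begin{cases}\text{Minimize } J(u)=\displaystyle\int_\Omega L(x,y_u(x),u(x))\,dx,\quad u\in\mathcal U,\\ F_j(y_u)=0,\quad 1\le j\le n_e,\\ F_j(y_u)\le0,\quad n_e<j\le n,\end{cases}
$$
where, for a given $g\in L^{p(1-1/N)}(\Gamma)$, the state $y_u$ solves
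$$Ay=f(x,y,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y=g\ \text{ on }\Gamma.\tag{2.1}$$
Subscripts $y$ and $u$ on $f$, $L$, and the Hamiltonian denote partial derivatives.

**(A1)** The functions $f$ and $L$ are Lebesgue $\times$ Borel measurable in $(x,u)$ and of class $C^2$ in $y$, and $f_y\le0$. For every $M$ there are $C_M$, $\phi_M\in L^{Np/(N+p)}(\Omega)$, and $\phi^0_M\in L^1(\Omega)$ such that
$$|f|+|L_y|\le\phi_M(x),\qquad |L|\le\phi_M^0(x),\qquad |f_y|+|f_{yy}|+|L_{yy}|\le C_M$$
at $(x,y,w)$, for a.e. $x$, all $|y|\le M$, and all $w\in U(x)$.

The following facts are standard; compare [5, Lemma 2.4 and Theorem 2.5]. Equation (2.1) has a unique solution in $W^{1,p}(\Omega)\subset C(\bar\Omega)$, bounded independently of $u$. For $2\le r\le p$ and $0\le c\in L^\infty(\Omega)$, the Neumann problems for $A+c$ and for its adjoint define isomorphisms from $W^{1,r}(\Omega)$ onto $W^{1,r'}(\Omega)'$, with inverses bounded in terms of $\|c\|_\infty$. Subtracting two state equations, we obtain
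$$\|y_u-y_{\tilde u}\|_{W^{1,r}}\le C\|f(\cdot,y_{\tilde u},u)-f(\cdot,y_{\tilde u},\tilde u)\|_{(W^{1,r'})'}.\tag{2.2}$$

We fix a feasible control $\bar u$ with state $\bar y$. For $w\in U(x)$ and a function $\phi(x,y,w)$ we write
$$\rho(x,w)=\operatorname{dist}(w,\bar u(x)),\qquad \delta\phi(x,w)=\phi(x,\bar y(x),w)-\phi(x,\bar y(x),\bar u(x)).$$
For $u\in\mathcal U$, the functions of $x$ obtained by taking $w=u(x)$ are denoted by $\rho(u)$ and $\delta\phi(u)$.

**(A2)** There is $C$ such that $|\delta f|+|\delta f_y|+|\delta L_y|\le C\rho$ for a.e. $x$ and all $w\in U(x)$. For a.e. $x$, the restrictions of $f_{yy}(x,\cdot,\cdot)$ and $L_{yy}(x,\cdot,\cdot)$ to $\mathbb R\times U(x)$ are continuous at $(\bar y(x),\bar u(x))$.

**(A3)** Each $F_j$ is of class $C^2$ on $Y=W^{1,q}(\Omega)$, where $2\le q\le p$ and $(N-2)q<2N$. Moreover, $F_j'(\bar y)\in W^{1,p_0'}(\Omega)'$ for some $p_0\in(N,p]$.

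The assumptions of [5] imply (A1)–(A3), after replacing $q$ by $\max\{q,2\}$.

The functions $A(y_u-\bar y)$ are bounded in $L^\infty(\Omega)$, so the states form a relatively compact subset of $W^{1,p}(\Omega)$. Uniform convergence of states therefore implies convergence in $W^{1,p}(\Omega)$. In particular, constraints that are inactive at $\bar u$ play no role in the local statements below. We discard them and assume that $F_j(\bar y)=0$ for all $j$.

Put $V=W^{1,q'}(\Omega)$. Then $Y\subset V\subset L^2(\Omega)$, and the last embedding is compact. The form
$$\bar a(z,\psi)=a(z,\psi)-\int_\Omega f_y(x,\bar y,\bar u)z\psi\,dx=\langle\bar Az,\psi\rangle$$
defines an isomorphism $\bar A:Y\to V'$.

**DEFINITION 2.1.** *A norm $\|\cdot\|$ on $L^\infty(\Omega)$ is admissible if*

- (N1) *$|v|\le|\tilde v|$ a.e. implies $\|v\|\le\|\tilde v\|$;*
- (N2) *$\|v\|\le C\|v\|_{L^2}$ for all $v$;*
- (N3) *its unit ball is relatively compact in $V'$.*

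The $L^r$ norms with $Nq/(N+q)<r\le2$ are admissible, and $r=2$ is always allowed. If $q=2$, the norms
$$\|v\|_{-s}=\sup\Big\{\int_\Omega|v\phi|\,dx:\|\phi\|_{H^s(\Omega)}\le1\Big\},\qquad 0<s<1,$$
are admissible too. From now on $\|\cdot\|$ is a fixed admissible norm.

Testing $|v|$ with the constant $1$ gives $\|v\|_{L^1}\le C\|v\|$. Since $\rho$ is bounded, (A2) and (2.2) show that $y_u\to\bar y$ in $W^{1,p}(\Omega)$ as $\|\rho(u)\|\to0$.

**LEMMA 2.2.** *For every $\epsilon>0$ there is $r>0$ such that $\|v\|_{V'}\le\epsilon\|v\|$ whenever $v$ vanishes outside a set of diameter at most $r$.*

*Proof.* Otherwise, (N3) provides $v_k$ with $\|v_k\|=1$, supports shrinking to a point of $\bar\Omega$, and a nonzero limit in $V'$. This limit annihilates the functions that vanish near that point. They are dense in $V$ because $1<q'\le N$, which is a contradiction. □

We set $G_0(u)=J(u)-J(\bar u)$ and $G_j(u)=F_j(y_u)$ for $j\ge1$. The adjoint states $\varphi_0,\dots,\varphi_n\in W^{1,p_0}(\Omega)\subset C(\bar\Omega)$ are defined by
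$$\bar a(z,\varphi_0)=\int_\Omega L_y(x,\bar y,\bar u)z\,dx,\qquad \bar a(z,\varphi_j)=F_j'(\bar y)z\qquad\forall z\in W^{1,p_0'}(\Omega).\tag{2.3}$$
Let
$$\Lambda=\{\lambda\in\mathbb R^{n+1}:\lambda_0\ge0,\ \lambda_j\ge0\text{ for }j>n_e\},\qquad\Lambda_1=\{\lambda\in\Lambda:|\lambda|_\infty\le1\}.$$
For $\lambda\in\mathbb R^{n+1}$ we put $\varphi_\lambda=\sum_j\lambda_j\varphi_j$ and define
$$H^\lambda=\lambda_0L+\varphi_\lambda f,\qquad \mathcal L(u,\lambda)=\sum_{j=0}^n\lambda_jG_j(u),\qquad E^\lambda(u)=\int_\Omega\delta H^\lambda(u)\,dx,$$
$$B^\lambda(z)=\int_\Omega H^\lambda_{yy}(x,\bar y,\bar u)z^2\,dx+\sum_{j=1}^n\lambda_jF_j''(\bar y)z^2 .$$
All these expressions are linear in $\lambda$. We write $H^j$ and $E_j$ for the coefficients of $\lambda_j$ in $H^\lambda$ and $E^\lambda$, and $b(u)=(E_1(u),\dots,E_n(u))$. The *violation function* and the *excess function* are
$$\sigma(u)=\max_{\lambda\in\Lambda_1}\mathcal L(u,\lambda)=G_0(u)^++\sum_{1\le j\le n_e}|G_j(u)|+\sum_{j>n_e}G_j(u)^+,\qquad \mathcal E(u)=\max_{\lambda\in\Lambda_1}E^\lambda(u).$$

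We shall use three classical results.

First, Lyapunov's theorem [13]: given finitely many integrable functions on $S\subset\Omega$, there are increasing sets $S_\tau$, $0\le\tau\le1$, with $S_0=\emptyset$ and $S_1=S$, such that the integral of each function over $S_\tau$ is $\tau$ times its integral over $S$. We call $S_{\tau+\theta}\setminus S_\tau$ a *slice of weight $\theta$* for these functions. Consequently, if $h(x,w)\in\mathbb R^l$ is measurable and dominated by an integrable function of $x$, then $\{\int_\Omega h(x,u(x))\,dx:u\in\mathcal U\}$ is convex.

Second, for such an $h$ with $l=1$, the measurable projection and selection theorems [8, Chapter III] give
$$\inf_{u\in\mathcal U}\int_\Omega h(x,u(x))\,dx=\int_\Omega\inf_{w\in U(x)}h(x,w)\,dx.\tag{2.4}$$

Third, the minimax theorem [20]: for a convex family of affine functions on a compact convex subset of a finite-dimensional space, the infimum over the family commutes with the maximum over the set.

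We say that $\lambda\in\Lambda$ is a *Pontryagin multiplier* if $\delta H^\lambda(x,w)\ge0$ for a.e. $x$ and all $w\in U(x)$. By (2.4), this is the same as $E^\lambda\ge0$ on $\mathcal U$. The control $\bar u$ is *normal* if no nonzero Pontryagin multiplier has $\lambda_0=0$.

For $t>0$ and $z\in Y$ let
$$\Phi_t(u,z,\lambda)=\frac{E^\lambda(u)}{t^2}+\frac1t\int_\Omega\delta H_y^\lambda(u)\,z\,dx+\frac12B^\lambda(z).$$

**LEMMA 2.3.** *If $\|y_u-\bar y\|_\infty$ is small enough and $\lambda\in\Lambda_1$, then*
$$\|y_u-\bar y\|_Y\le C\|\rho(u)\|,\qquad|\mathcal L(u,\lambda)-E^\lambda(u)|\le C\|\rho(u)\|\,\|y_u-\bar y\|_Y.\tag{2.5}$$
*Let $t_k\to0^+$ and $\|\rho(u_k)\|=O(t_k)$. Then, for a subsequence, $t_k^{-1}\delta f(u_k)\to\bar Az$ in $V'$ for some $z\in Y$. Whenever this convergence holds, $t_k^{-1}(y_{u_k}-\bar y)\to z$ in $Y$ and*
$$t_k^{-2}\mathcal L(u_k,\lambda)=\Phi_{t_k}(u_k,z,\lambda)+o(1)\quad\text{uniformly for }\lambda\in\Lambda_1.\tag{2.6}$$

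*Proof.* Put $\zeta=y_u-\bar y$. We test the difference of the state equations with $\varphi_\lambda$, use (2.3), and expand in $y$. This gives
$$
\begin{aligned}\mathcal L(u,\lambda)={}&E^\lambda(u)+\int_\Omega\delta H_y^\lambda(u)\zeta\,dx+\int_\Omega\int_0^1(1-\tau)H^\lambda_{yy}(x,\bar y+\tau\zeta,u)\,d\tau\,\zeta^2\,dx\\&+\sum_{j=1}^n\lambda_j\big[F_j(\bar y+\zeta)-F_j(\bar y)-F_j'(\bar y)\zeta\big].\end{aligned}\tag{2.7}
$$
By (A2), (N1), and (N3), the $V'$ norms of $\delta f(u)$ and $\delta H^\lambda_y(u)$ are at most $C\|\rho(u)\|$. Hence (2.5) follows from (2.2) and (2.7).

The subsequence exists by (N3). We have $\bar A\zeta_k=\delta f(u_k)+r_k$ with
$$|r_k|\le C\|\zeta_k\|_\infty\big(\rho(u_k)+|\zeta_k|\big).$$
Since $\|\zeta_k\|_\infty\to0$, it follows that $\|r_k\|_{V'}=o(t_k)$, and so $\zeta_k/t_k\to z$ in $Y$.

Now divide (2.7) by $t_k^2$. In the second term we may replace $\zeta_k/t_k$ by $z$, because $t_k^{-1}\delta H_y^\lambda(u_k)$ is bounded in $V'$. In the third term, the coefficient is bounded and, by (A2), converges in measure to $\frac12H^\lambda_{yy}(x,\bar y,\bar u)$, while $(\zeta_k/t_k)^2\to z^2$ in $L^1(\Omega)$. The last term is handled by (A3). Uniformity follows from the linearity in $\lambda$. □

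## 3. Second order conditions without a regularity assumption.

For $(\eta,\xi)\in\mathbb R^2$ we introduce the pointwise minimum
$$Q_t^\lambda(x,\eta,\xi)=\inf_{w\in U(x)}\Big\{\frac{\delta H^\lambda(x,w)}{t^2}+\eta\,\frac{\delta H_y^\lambda(x,w)}t+\xi\,\frac{\delta f(x,w)}t\Big\}.\tag{3.1}$$
For $z\in Y$ and $\psi\in V$ we set
$$D_t(z;\lambda,\psi)=\int_\Omega Q_t^\lambda(x,z(x),\psi(x))\,dx+\frac12B^\lambda(z)-\bar a(z,\psi).$$
By (2.4),
$$D_t(z;\lambda,\psi)=\inf_{u\in\mathcal U}\big\{\Phi_t(u,z,\lambda)+\langle t^{-1}\delta f(u)-\bar Az,\psi\rangle\big\}.\tag{3.2}$$

**THEOREM 3.1.** *Let $\bar u$ be feasible, let* (A1)–(A3) *hold, and let $\|\cdot\|$ be an admissible norm. The following statements are equivalent.*

(1) *There exist $\alpha,\varepsilon>0$ such that $\sigma(u)\ge\alpha\|\rho(u)\|^2$ for all $u\in\mathcal U$ with $\|y_u-\bar y\|_\infty\le\varepsilon$.*

(2) *There exist $\alpha,\varepsilon>0$ such that $\sigma(u)\ge\alpha\|\rho(u)\|^2$ for all $u\in\mathcal U$ with $\|\rho(u)\|\le\varepsilon$.*

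(3) *There exists $\omega>0$ such that*
$$\mathcal E(u)\ge\omega\|\rho(u)\|^2\qquad\forall u\in\mathcal U,\tag{3.3}$$
*and*
$$\liminf_{t\to0^+}\ \sup_{\lambda\in\Lambda_1,\ \|\psi\|_V\le1}D_t(z;\lambda,\psi)>0\qquad\forall z\in Y\setminus\{0\}.\tag{3.4}$$

*If they hold, there exist $c,C,\varepsilon>0$ such that*
$$c\,\mathcal E(u)\le\sigma(u)\le C\,\mathcal E(u)\qquad\text{for all }u\in\mathcal U\text{ with }\|y_u-\bar y\|_\infty\le\varepsilon.\tag{3.5}$$

*Proof.* The implication (1) ⇒ (2) holds because $y_u\to\bar y$ uniformly as $\|\rho(u)\|\to0$. The rest is divided into three steps.

(i) *Statement* (3) *implies* (3.5), *and hence* (1). The upper bound follows from (2.5) and (3.3).

If the lower bound fails, there are $u_k$ with $y_{u_k}\to\bar y$ uniformly and $\sigma(u_k)<t_k^2/k$, where $t_k^2=\mathcal E(u_k)>0$. The numbers $t_k$ are bounded, and $\sigma(u_k)-\mathcal E(u_k)\to0$ by (2.5). Thus $t_k\to0$. By (3.3), Lemma 2.3 applies and provides a limit $z$.

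If $z=0$, then (2.6) gives $\sigma(u_k)/t_k^2\to1$, which is false. If $z\neq0$, then (3.2) and (2.6) give
$$D_{t_k}(z;\lambda,\psi)\le t_k^{-2}\sigma(u_k)+\|t_k^{-1}\delta f(u_k)-\bar Az\|_{V'}+o(1)=o(1),$$
uniformly for $\lambda\in\Lambda_1$ and $\|\psi\|_V\le1$. This contradicts (3.4).

(ii) *Statement* (2) *implies* (3.3). Suppose that (3.3) fails for every $\omega$. Given $k$, divide $\Omega$ into measurable sets $\Omega_1,\dots,\Omega_M$ of diameter at most $1/k$. Then choose $u$ with
$$\mathcal E(u)<\frac{\|\rho(u)\|^2}{kM^3}.$$
There is an index $i_0$ with $\|\rho(u)\chi_{\Omega_{i_0}}\|\ge\|\rho(u)\|/M$. Let $c_i\in\mathbb R^{n+1}$ have the components $\int_{\Omega_i}\delta H^j(u)\,dx$. The polytope
$$\Big\{\theta\in\mathbb R_+^M:\ \sum_i\theta_i=1,\ \sum_i\theta_ic_i=\frac1M\sum_ic_i\Big\}$$
contains $(1/M,\dots,1/M)$. It therefore has a vertex $\theta$ with $\theta_{i_0}\ge1/M$, and a vertex has at most $n+2$ nonzero components.

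In each $\Omega_i$ take a slice $S_i$ of weight $\theta_i$ for the functions $\delta H^j(u)$. The set $\Omega_{i_0}$ is the union of at most $M$ slices of weight $\theta_{i_0}$, so we can arrange that $\|\rho(u)\chi_{S_{i_0}}\|\ge\|\rho(u)\|/M^2$. Let $u_k$ equal $u$ on $\bigcup_iS_i$ and $\bar u$ elsewhere, and put $t_k=\|\rho(u_k)\|$. Then
$$t_k\ge\|\rho(u)\|/M^2>0,\qquad\mathcal E(u_k)=\mathcal E(u)/M\le t_k^2/k.$$

The control $u_k$ differs from $\bar u$ only on $n+2$ sets of diameter at most $1/k$. Hence $t_k\to0$ by (N2), and $t_k^{-1}\delta f(u_k)\to0$ in $V'$ by Lemma 2.2 and (N1). Formula (2.6) with $z=0$ yields $\sigma(u_k)=o(t_k^2)$, contrary to (2).

(iii) *Statement* (2) *implies* (3.4). The supremum in (3.4) is nonnegative. Suppose that it tends to zero for some $z\ne0$ along a sequence $t_k\to0^+$. Let $V_k$ be increasing finite-dimensional subspaces with dense union in $V$.

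The expression in braces in (3.2) is a linear function of $(\lambda,\psi)\in\mathbb R^{n+1}\times V_k$. By Lyapunov's theorem, these functions form a convex family as $u$ ranges over $\mathcal U$. The minimax theorem then provides controls $u_k$ such that
$$\max_{\lambda\in\Lambda_1}\Phi_{t_k}(u_k,z,\lambda)+\max_{\psi\in V_k,\ \|\psi\|_V\le1}\langle t_k^{-1}\delta f(u_k)-\bar Az,\psi\rangle\longrightarrow0.$$
Both terms are nonnegative, so both tend to zero.

Put $s_k=\|\rho(u_k)\|/t_k$. From (3.3), which we have just proved, and from the first term, we get $\omega s_k^2\le C(1+s_k)$. Thus $s_k$ is bounded and Lemma 2.3 applies. The second term identifies the limit of $t_k^{-1}\delta f(u_k)$ as $\bar Az$. Consequently $\sigma(u_k)=o(t_k^2)$ by (2.6). On the other hand, $\|\rho(u_k)\|\to0$ and
$$\|\rho(u_k)\|\ge c\|\delta f(u_k)\|_{V'}\ge c't_k$$
for large $k$, because $\bar Az\neq0$. This contradicts (2). □

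We now pass to the cost on the feasible set. Consider the inequality
$$J(u)\ge J(\bar u)+\alpha\|\rho(u)\|^2.\tag{3.6}$$

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, statements* (1)–(3) *imply each of the following.*

(4) *There exist $\alpha,\varepsilon>0$ such that* (3.6) *holds for all feasible $u$ with $\|y_u-\bar y\|_\infty\le\varepsilon$.*

(5) *There exist $\alpha,\varepsilon>0$ such that* (3.6) *holds for all feasible $u$ with $\|\rho(u)\|\le\varepsilon$.*

*If $\bar u$ is normal, then* (1)–(5) *are equivalent.*

*Proof.* For feasible $u$ we have $\sigma(u)=G_0(u)^+$, so (1) ⇒ (4) ⇒ (5). Assume that $\bar u$ is normal, that (5) holds, and that (2) fails. Then there are $u_k$ with $0<t_k=\|\rho(u_k)\|\to0$ and $\sigma(u_k)=o(t_k^2)$. We may assume that $t_k^{-1}\delta f(u_k)\to\bar Az$. If $n=0$, this already contradicts (5). For $n\ge1$ we modify $u_k$ to make it feasible.

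Let $P=\{0\}^{n_e}\times\mathbb R_+^{n-n_e}$. The convex set $b(\mathcal U)+P$ contains $0$ in its interior, since a supporting hyperplane at $0$ would give a nonzero Pontryagin multiplier with $\lambda_0=0$. Hence there are $r>0$, controls $\hat u^i$, and vectors $\pi^i\in P$, $1\le i\le2n$, such that the points $b(\hat u^i)+\pi^i$ are $r$ times the coordinate vectors and their opposites. For $e\in\mathbb R^n$ let $\theta_i(e)$ be the corresponding numbers $e_j^\pm/r$. Then
$$\sum_i\theta_i(e)\,[b(\hat u^i)+\pi^i]=e,\qquad\sum_i\theta_i(e)=|e|_1/r.$$

Fix a small $\beta>0$ and let $|e|_1\le\beta t_k^2$. For each $k$ fix a family of sets $S_\tau$ for the functions $1$, $\delta H^j(u_k)$, and $\delta H^j(\hat u^i)$. Let $u_{k,e}$ equal $\hat u^i$ on consecutive slices of weights $\theta_i(e)$, and $u_k$ elsewhere. By (2.2), its state depends continuously on $e$.

The modified set has measure at most $C\beta t_k^2$, so (N2) gives
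$$\|\rho(u_{k,e})-\rho(u_k)\|\le C\sqrt\beta\,t_k.$$
For any choice $e=e_k$, the changes in $\delta f$ and $\delta H_y^j$, divided by $t_k$, are bounded in $L^2(\Omega)$ and supported on sets whose measure tends to zero. They converge weakly to zero in $L^2(\Omega)$, hence strongly in $V'$. Thus (2.6) applies to $u_k$ and to $u_{k,e_k}$ with the same $z$. Uniformly in $e$, we obtain
$$G_j(u_{k,e})=G_j(u_k)+\sum_i\theta_i(e)\,[E_j(\hat u^i)-E_j(u_k)]+o(t_k^2),\qquad0\le j\le n.\tag{3.7}$$

Write $G=(G_1,\dots,G_n)$. There are $\pi_k\in P$ with $G(u_k)+\pi_k=o(t_k^2)$, and $b(u_k)\to0$. By (3.7), the continuous map
$$\Theta_k(e)=G(u_{k,e})+\pi_k+\sum_i\theta_i(e)\pi^i$$
satisfies $\Theta_k(e)=e+o(t_k^2)$ uniformly. For large $k$, Brouwer's theorem applied to $e\mapsto e-\Theta_k(e)$ gives a zero $e_k$ of $\Theta_k$ with $|e_k|_1\le\beta t_k^2$. Then $G(u_{k,e_k})\in-P$, so $u_{k,e_k}$ is feasible.

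Since $E_0$ is bounded on $\mathcal U$, (3.7) and (5) give
$$\alpha(1-C\sqrt\beta)^2t_k^2\le G_0(u_{k,e_k})\le C\beta t_k^2+o(t_k^2),$$
with $C$ independent of $\beta$. This is impossible for small $\beta$. □

*Remark 3.3.* For the $L^2$ norm, (3.3) holds if and only if there is $\lambda\in\Lambda_1$ with $\delta H^\lambda(x,w)\ge\omega\rho(x,w)^2$ for a.e. $x$ and all $w\in U(x)$. Indeed, the functions $\lambda\mapsto E^\lambda(u)-\omega\|\rho(u)\|_{L^2}^2$ form a convex family, so the minimax theorem and (2.4) apply. Neighborhoods in $L^\infty$ are also covered: intersect $U(x)$ with a small ball centered at $\bar u(x)$.

*Remark 3.4.* Compactness in (N3) cannot be replaced by boundedness. Take $A=-\Delta+1$, $g=0$, $U=[0,1]$, $f=u$, $L=uy$, $n=0$, $q=2$, and $\bar u=0$. Then $J(u)=\|u\|_{-1}^2$, where $\|\cdot\|_{-1}$ is defined as above with $s=1$. Thus (1) holds for this norm, although $\mathcal E\equiv0$.

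## 4. Second order conditions involving curvature measures.

In this section $\bar\lambda$ is a Pontryagin multiplier with $\bar\lambda_0=1$. We omit the superscript $\bar\lambda$ from $H$, $E$, $B$, and $Q_t$. The counterpart of (3.3) is
$$\exists\,\omega>0:\qquad E(u)\ge\omega\|\rho(u)\|^2\quad\forall u\in\mathcal U.\tag{4.1}$$

The function $Q_t(x,\cdot)$ is concave and nonpositive, and it vanishes at the origin. Put $I_t(z,\psi)=\int_\Omega Q_t(x,z,\psi)\,dx$. If (4.1) holds, then (2.4) and Young's inequality give
$$0\ge I_t(z,\psi)\ge-C\big(\|z\|_V^2+\|\psi\|_V^2\big).\tag{4.2}$$
By concavity, the functionals $I_t$ are then Lipschitz on bounded subsets of $V\times V$, uniformly in $t$.

Capacity refers to $W^{1,q'}(\mathbb R^N)$. Elements of $V$ are identified with their quasi-continuous representatives on $\bar\Omega$. Recall that a convergent sequence in $V$ has a subsequence that converges outside a set of zero capacity [1].

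**DEFINITION 4.1.** *Let $\mathfrak m$ be a finite nonnegative Borel measure on $\bar\Omega$ that vanishes on sets of zero capacity. Let $Q:\bar\Omega\times\mathbb R^2\to(-\infty,0]$ be a Borel function, concave in its second argument, with $Q(x,0)=0$. We call $(\mathfrak m,Q)$ a curvature pair, and $\mathfrak m$ a curvature measure, if for some sequence $t_k\to0^+$*
$$Q_{t_k}(\cdot,\gamma)\,dx\overset{*}{\rightharpoonup}Q(\cdot,\gamma)\,\mathfrak m\quad\text{in }C(\bar\Omega)'\qquad\forall\gamma\in\mathbb R^2.\tag{4.3}$$

**PROPOSITION 4.2.** *Assume* (4.1). *Every sequence $t_k\to0^+$ has a subsequence that generates a curvature pair. Whenever* (4.3) *holds for a curvature pair,*
$$I_{t_k}(z,\psi)\longrightarrow I(z,\psi):=\int_{\bar\Omega}Q(x,z,\psi)\,d\mathfrak m\qquad\forall z,\psi\in V,\tag{4.4}$$
*and $I$ is continuous on $V\times V$.*

*Proof.* By (4.2), the functions $-Q_t(\cdot,\gamma)$ are bounded in $L^1(\Omega)$ for each $\gamma$. For a subsequence they converge weakly$^*$ to measures $\mathfrak m_\gamma\ge0$, for all $\gamma\in\mathbb Q^2$. Let $\mathfrak m=\sum_\gamma c_\gamma\mathfrak m_\gamma$, with $c_\gamma>0$ chosen so that $\mathfrak m$ is finite, and let $Q(\cdot,\gamma)=-d\mathfrak m_\gamma/d\mathfrak m$. Outside an $\mathfrak m$-null set, $Q(x,\cdot)$ satisfies all concavity inequalities with rational points and weights. It therefore extends to a concave function on $\mathbb R^2$. On the null set we put $Q=0$.

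Let $R$ be a positive integer and let $\gamma^1,\dots,\gamma^4$ be the vertices of $[-2R,2R]^2$. Every nonpositive concave function $h$ on $\mathbb R^2$ satisfies
$$|h(\gamma)-h(\tilde\gamma)|\le\frac{|\gamma-\tilde\gamma|}R\sum_{i=1}^4|h(\gamma^i)|\qquad\forall\gamma,\tilde\gamma\in[-R,R]^2.$$
We apply this to $Q_{t_k}(x,\cdot)$ and to $Q(x,\cdot)$. The resulting Lipschitz constants have bounded integrals, so (4.3) extends to all $\gamma\in\mathbb R^2$.

Now let $z$ and $\psi$ be continuous. Take a fine continuous partition of unity, and replace $(z,\psi)$ by a nearby constant on the support of each of its members. The same estimate shows that the error is uniformly small, which proves (4.4) in this case. In particular, $I$ satisfies (4.2) on the continuous elements of $V$.

Let $K\subset\bar\Omega$ be compact and of zero capacity. There are Lipschitz functions $\phi_l$, equal to $1$ on $K$, with $\phi_l\to0$ in $V$. Then
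$$\mathfrak m_\gamma(K)\le-I(\gamma\phi_l)\to0.$$
By inner regularity, $\mathfrak m$ vanishes on all Borel sets of zero capacity.

Thus $I$ is well defined on $V\times V$. Approximation by smooth functions and Fatou's lemma extend (4.2) to $I$ on the whole space. Being concave and bounded on bounded sets, $I$ is continuous. Since the $I_{t_k}$ are uniformly Lipschitz on bounded sets, (4.4) follows by density. The proof of (4.4) applies to any curvature pair. □

With a curvature pair we associate the integrand
$$W(x,\eta,v)=\sup_{\xi\in\mathbb R}\{Q(x,\eta,\xi)-\xi v\}\ \ge\ Q(x,\eta,0).$$
For $z\in Y$ and $v\in L^1(\mathfrak m)$, we write $\bar Az=v\mathfrak m$ if $\bar a(z,\psi)=\int v\psi\,d\mathfrak m$ for all $\psi\in C^1(\bar\Omega)$.

**LEMMA 4.3.** *Assume* (4.1). *For every curvature pair and every $z\in Y$,*
$$\sup_{\psi\in V}\{I(z,\psi)-\bar a(z,\psi)\}=\begin{cases}\displaystyle\int_{\bar\Omega}W(x,z,v)\,d\mathfrak m&\text{if }\bar Az=v\mathfrak m\text{ for some }v\in L^1(\mathfrak m),\\+\infty&\text{otherwise.}\end{cases}\tag{4.5}$$

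*Proof.* By continuity we may restrict $\psi$ to $C^1(\bar\Omega)$. If $|\psi|\le R$, then
$$0\ge Q(x,z,\psi)\ge Q(x,z,R)+Q(x,z,-R)\in L^1(\mathfrak m).$$
Hence, if the supremum is finite, $\bar Az$ is bounded for the uniform norm and is given by a measure $\nu$.

Suppose that $\bar Az$ is a measure $\nu$. Every bounded Borel function is a bounded $(\mathfrak m+|\nu|)$-a.e. limit of $C^1$ functions. The supremum is therefore unchanged if $\psi$ ranges over all bounded Borel functions. Multiples of characteristic functions of $\mathfrak m$-null sets show that it is infinite unless $\nu=v\mathfrak m$.

In that case it is at most $\int W\,d\mathfrak m$. For the reverse inequality, choose $\psi(x)$ as a maximizer of $Q(x,z,\xi)-\xi v$ among the first $l$ rational numbers $\xi$. Then let $l\to\infty$ and use monotone convergence. □

The linearized state constraints are described by $F'(\bar y)z=(F_j'(\bar y)z)_{j=1}^n$ and the cone
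$$T=\{e\in\mathbb R^n:\ e_j=0\text{ if }j\le n_e\text{ or }\bar\lambda_j>0,\quad e_j\le0\text{ otherwise}\}.$$
Its polar cone is $T^\circ=\{\mu\in\mathbb R^n:\mu_j\ge0\text{ if }j>n_e\text{ and }\bar\lambda_j=0\}$. We identify $\mu\in\mathbb R^n$ with $(0,\mu)\in\mathbb R^{n+1}$, so that $E^\mu(u)=\mu\cdot b(u)=\int_\Omega\varphi_\mu\,\delta f(u)\,dx$.

Our regularity assumption says that the constraints can be moved at a quadratic price:
$$\begin{cases}\text{there are }C,r>0\text{ such that, for every }e\in\mathbb R^n\text{ with }|e|\le r,\\ \text{some }\hat u\in\mathcal U\text{ satisfies }b(\hat u)\in e+T\text{ and }E(\hat u)\le C|e|^2.\end{cases}\tag{4.6}$$
It holds trivially when $n=0$.

**THEOREM 4.4.** *Let $\bar u$ be feasible, let* (A1)–(A3) *hold, let $\|\cdot\|$ be admissible, and let $\bar\lambda$ be a Pontryagin multiplier with $\bar\lambda_0=1$. Suppose that* (4.1) *holds and that, for every curvature pair,*
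$$\int_{\bar\Omega}W(x,z,v)\,d\mathfrak m+\frac12B(z)>0\qquad\text{for all }z\in Y\setminus\{0\}\text{ with }\bar Az=v\mathfrak m\text{ and }F'(\bar y)z\in T.\tag{4.7}$$
*Then statement* (4) *of Theorem 3.2 holds.*

*Conversely, if* (4.6) *holds, then* (4) *or* (5) *implies* (4.1), *and implies* (4.7) *for every curvature pair.*

*Proof.* We divide the proof into four steps.

(i) *Sufficiency.* Suppose that the controls $u_k$ are feasible, $y_{u_k}\to\bar y$ uniformly, and $G_0(u_k)<t_k^2/k$, where $t_k=\|\rho(u_k)\|$. Then $t_k>0$ and $\mathcal L(u_k,\bar\lambda)\le G_0(u_k)$. From (4.1) and (2.5) we get $t_k\to0$.

Pass to a subsequence that has a limit $z$ as in Lemma 2.3 and generates a curvature pair. By (2.6),
$$\limsup_k\Phi_{t_k}(u_k,z,\bar\lambda)\le0,$$
and (4.1) shows that $z\ne0$.

We have $F_j'(\bar y)z=\lim_kG_j(u_k)/t_k$. This number is zero for $j\le n_e$ and nonpositive for $j>n_e$. Moreover, by (2.5),
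$$\sum_{j\ge1}\bar\lambda_jG_j(u_k)=\mathcal L(u_k,\bar\lambda)-G_0(u_k)\ge-Ct_k^2.$$
Hence $\sum_{j\ge1}\bar\lambda_jF_j'(\bar y)z\ge0$, and so $F'(\bar y)z\in T$.

Finally, (3.2) and (4.4) give $I(z,\psi)-\bar a(z,\psi)+\frac12B(z)\le0$ for every $\psi\in V$. By Lemma 4.3, this contradicts (4.7).

(ii) *Assumption* (4.6) *implies normality.* Let $(0,\mu)$ be a Pontryagin multiplier; then $\mu\in T^\circ$. Applying (4.6) with $e=-\tau\mu$ and $\tau>0$ small, we get
$$0\le\mu\cdot b(\hat u)\le-\tau|\mu|^2,$$
so $\mu=0$. By Theorem 3.2, we may use (3.3) and (3.4) in the remaining steps.

(iii) *Necessity of* (4.1). Observe that $\mathcal E(u)=E(u)$ whenever $b(u)\in T$. Let $|b(u)|\le r$, and take $\hat u$ from (4.6) with $e=-b(u)$. Split $\Omega$ into two slices of weight $1/2$ for the functions $\delta H^j(u)$ and $\delta H^j(\hat u)$. One of them, $S$, satisfies $\|\rho(u)\chi_S\|\ge\|\rho(u)\|/2$.

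The control $u^*$ that equals $u$ on $S$ and $\hat u$ elsewhere has $b(u^*)\in T$. Applying (3.3) to $u^*$, we obtain
$$\|\rho(u)\|^2\le C\big(E(u)+|b(u)|^2\big).\tag{4.8}$$
If $u=\bar u$ outside a set of sufficiently small diameter, Lemma 2.2 gives $|b(u)|\le\epsilon\|\rho(u)\|$, with $\epsilon$ as small as we wish. For such controls (4.8) applies and yields $\|\rho(u)\|^2\le CE(u)$. Now fix a finite partition of $\Omega$ into sets of this diameter. Since $\delta H\ge0$, the triangle inequality gives (4.1) for every $u$.

(iv) *Necessity of* (4.7). Let $t_k$ generate $(\mathfrak m,Q)$, and let $z$ be as in (4.7). By (3.4), for large $k$ there are $\lambda_k\in\Lambda_1$ and $\psi_k$ with $\|\psi_k\|_V\le1$ such that $D_{t_k}(z;\lambda_k,\psi_k)\ge\beta>0$.

By (3.2), $D_t(z;\cdot,\cdot)$ is superadditive and positively homogeneous, and $D_t(z;\bar\lambda,0)\ge-C$ by (4.2). We add a small fixed multiple of $(\bar\lambda,0)$ to $(\lambda_k,\psi_k)$ and normalize. With a smaller $\beta>0$, we may thus assume that $(\lambda_k,\psi_k)$ is bounded, $\lambda_k\in\Lambda$, and $\lambda_{k,0}=1$. Then $\lambda_k=\bar\lambda+t_k\mu_k$ with $\mu_k\in T^\circ$.

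For any controls $u_k$ with $\|\rho(u_k)\|=O(t_k)$, formula (3.2) gives
$$\begin{aligned}\beta\le{}&\frac{E(u_k)}{t_k^2}+\frac1{t_k}\int_\Omega\big[z\,\delta H_y(u_k)+(\psi_k+\varphi_{\mu_k})\,\delta f(u_k)\big]\,dx\\&-\bar a(z,\psi_k)+\frac12B(z)+O(t_k|\mu_k|).\end{aligned}\tag{4.9}$$

First, if $\mu_k\neq0$, take $u_k$ from (4.6) with $e=-t_k\mu_k/|\mu_k|$. Then $E(u_k)\le Ct_k^2$, and so $\|\rho(u_k)\|\le Ct_k$ by (4.1). Also $\mu_k\cdot b(u_k)\le-t_k|\mu_k|$. Since $t_k|\mu_k|$ is bounded, (4.9) gives $\beta\le C-|\mu_k|$. Therefore, for a subsequence, $\mu_k\to\mu\in T^\circ$ and $\psi_k\rightharpoonup\psi$ in $V$. Put $\hat\psi=\psi+\varphi_\mu$.

Second, use (2.4) to take $u_k$ that attains the infimum $I_{t_k}(z,\hat\psi)\le0$ up to $1/k$. Again (4.1) gives $\|\rho(u_k)\|=O(t_k)$, so $t_k^{-1}\delta f(u_k)$ is relatively compact in $V'$. Passing to the limit in (4.9), we find
$$\beta\le I(z,\hat\psi)-\bar a(z,\hat\psi)+\bar a(z,\varphi_\mu)+\frac12B(z).$$
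By (2.3), $\bar a(z,\varphi_\mu)=\mu\cdot F'(\bar y)z\le0$. Now (4.7) follows from Lemma 4.3. □

By (4.4) and (4.5), condition (4.7) depends only on the limits in (4.3), and not on the measure $\mathfrak m$ chosen to represent them.

## 5. Computation of the curvature and comparison with the classical conditions.

We keep the notation of section 4 and begin with the $L^2$ norm. By (2.4), condition (4.1) then reads
$$\delta H(x,w)\ge\omega\rho(x,w)^2\qquad\text{for a.e. }x\text{ and all }w\in U(x).\tag{5.1}$$
It implies $0\ge Q_t(x,\gamma)\ge-C|\gamma|^2$. If $Q=\lim_{t\to0^+}Q_t$ exists pointwise for a.e. $x$, then by dominated convergence $(dx,Q)$ is the only curvature pair to be checked. Derivatives of $H$ and $f$ below are evaluated at $(x,\bar y(x),\bar u(x))$.

**PROPOSITION 5.1.** *Let $\mathbb U=\mathbb R^m$ and assume* (5.1). *The pointwise limit $Q$ exists in each of the following cases.*

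(a) *For a.e. $x$, the set $U(x)$ and the restrictions to it of $f$, $f_y$, $L$, $L_y$ at $(x,\bar y(x),\cdot)$ are semialgebraic.*

(b) *For a.e. $x$, $U(x)$ is a polyhedron, and $f$ and $L$ are of class $C^2$ in $(y,u)$.*

*In case* (b), *let $K(x)$ be the set of tangent directions $h$ to $U(x)$ at $\bar u(x)$ with $H_uh=0$. Then $W(x,\eta,\cdot)$ is the closed convex envelope of*
$$v\longmapsto\inf\Big\{\tfrac12H_{uu}h^2+\eta H_{yu}h:\ h\in K(x),\ f_uh=v\Big\}.\tag{5.2}$$

*Proof.* In case (a), $t\mapsto Q_t(x,\gamma)$ is bounded and semialgebraic. It is therefore monotone near $0$ and has a limit.

In case (b), (5.1) allows us to restrict the infimum in (3.1) to $w=\bar u(x)+th$ with $|h|\le C|(\eta,\xi)|$. For small $t$, these $h$ are exactly the tangent directions satisfying that bound. The expression to be minimized is
$$t^{-1}H_uh+\tfrac12H_{uu}h^2+(\eta H_{yu}+\xi f_u)h+o(1),$$
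uniformly in $h$, and $H_uh\ge0$. On $K(x)$, (5.1) gives $\frac12H_{uu}h^2\ge\omega|h|^2$. Hence
$$Q(x,\eta,\xi)=\min_{h\in K(x)}\Big\{\tfrac12H_{uu}h^2+(\eta H_{yu}+\xi f_u)h\Big\}.$$
The definition of $W$ now identifies it as the biconjugate of (5.2). □

*Remark 5.2.* Let us deduce [5, Theorem 4.3]. There $m=1$, $U(x)=[u_a(x),u_b(x)]$, and the second derivatives of the data are bounded and uniformly continuous. It is assumed that $H_{uu}\ge\omega_0>0$ where $|H_u|\le\tau$, and that $\partial_u^2\mathcal L(\bar u,\bar\lambda)h^2>0$ for every nonzero critical direction $h\in L^2(\Omega)$.

Intersect $U(x)$ with $[\bar u(x)-\varepsilon,\bar u(x)+\varepsilon]$, with $\varepsilon$ small. By Taylor's formula, $\delta H\ge\omega_0\rho^2/4$ where $|H_u|\le\tau$, and $\delta H\ge(\tau/\varepsilon-C)\rho^2$ elsewhere. Thus (5.1) holds.

Since $m=1$, the function (5.2) is already convex and closed. If the integral in (4.7) is finite, the pointwise minimizers in (5.2) define a critical direction $h\in L^2(\Omega)$. It is nonzero because $f_uh=v\neq0$, and the left-hand side of (4.7) equals $\frac12\partial_u^2\mathcal L(\bar u,\bar\lambda)h^2$. Theorem 4.4 therefore gives the conclusion of [5, Theorem 4.3], with no use of the regularity assumption [5, (3.1)].

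That assumption implies (4.6). It provides bounded functions $\bar h_j$, supported where $\bar u$ stays away from the bounds, with $G_i'(\bar u)\bar h_j=\delta_{ij}$. The inverse function theorem solves $b(\bar u+\sum_js_j\bar h_j)=e$ with $|s|\le C|e|$. The corresponding value of $E$ is $O(|e|^2)$, because $H_u=0$ on the supports.

The convex envelope in Proposition 5.1 cannot be omitted when $m\ge2$.

**EXAMPLE 5.3.** *Two controls.* Let $A=-\Delta+1$, $g=0$, $n=0$, $U=[0,1]^2$, $f=u_1-u_2$, and
$$L=(u_1+u_2-2y)^2+u_1u_2+y(u_1-u_2-y)-y^3.$$
At $\bar u=0$ the state and the adjoint state vanish, and $\delta H=(w_1+w_2)^2+w_1w_2\ge|w|^2$. The state equation gives
$$J(u)=\int_\Omega\big[(u_1+u_2-2y_u)^2+u_1u_2+|\nabla y_u|^2-y_u^3\big]\,dx.$$
The critical cone is $\{h\in L^2(\Omega)^2:h\ge0\}$. If $J''(0)h^2=0$ for such an $h$, its state is a constant $c$, and
$$h_1-h_2=c,\qquad h_1+h_2=2c,\qquad h_1h_2=0.$$
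This forces $|c|=2c$, so $h=0$. Thus the Hamiltonian grows quadratically and $J''(0)$ is positive on all nonzero critical directions.

Nevertheless, $\bar u$ is not a local minimum, even in $L^\infty$. Let $c>0$ be small, and let $u_k$ oscillate ever more rapidly between $(2c,0)$ and $(0,2c)$ in the proportions $3/4$ and $1/4$. Then $y_{u_k}\to c$ in $H^1(\Omega)$ and uniformly, so $J(u_k)\to-c^3|\Omega|<0$. Condition (4.7) detects this: for $z=v=1$ we have $W=-3$ and $\frac12B(z)=3|\Omega|$.

We finish with controls of bang-bang type, for which (5.1) typically fails. The following criterion requires no smoothness of the switching set.

**PROPOSITION 5.4.** *Let $q=2$. Suppose that $\delta H(x,w)\ge d(x)\rho(x,w)$ for a measurable function $d\ge0$, and that for some $\kappa\in(N-2,N]$*
$$|\{x\in\Omega\cap\mathbb B_r:d(x)<t\}|\le C\,t\,r^\kappa\tag{5.3}$$
*for all $t>0$ and all balls $\mathbb B_r$ of radius $r$. Then* (4.1) *holds for $\|\cdot\|_{-s}$ whenever $(N-\kappa)/2<s<1$.*

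*Proof.* The measures $\nu_t=t^{-1}\chi_{\{d<t\}}\,dx$ have bounded masses and satisfy $\nu_t(\mathbb B_r)\le Cr^\kappa$. For such measures, Adams' trace theorem [1, Theorem 7.2.2] gives
$$\|\phi\|_{L^l(\nu_t)}\le C\|\phi\|_{H^s(\Omega)},\qquad l=\frac{2\kappa}{N-2s}>2,$$
with $C$ independent of $t$. Hence, if $\|\phi\|_{H^s}\le1$ and $\tau>0$,
$$\int_\Omega(\tau|\phi|-d)^+dx=\int_0^\infty t\,\nu_t(\{\tau|\phi|>t\})\,dt\le C\int_0^\infty t\min\{1,(\tau/t)^l\}\,dt\le C\tau^2.$$
Since $\rho$ is bounded, it follows that $\tau\int_\Omega\rho(u)|\phi|\,dx\le E(u)+C\tau^2$. Optimizing in $\tau$ gives (4.1). □

**EXAMPLE 5.5.** *A fractal curvature measure.* On each interval removed at step $k\ge1$ of the construction of the ternary Cantor set, let $d_0$ increase affinely from $(2/3)^k$ to $(2/3)^{k-1}$. Then $|\{d_0<t\}|=t$ for $t\le1$. If $(2/3)^k<t\le(2/3)^{k-1}$, this set is equally distributed among the $2^{k-1}$ intervals left after step $k-1$. Consequently $t^{-1}\chi_{\{d_0<t\}}\,dx$ converges weakly$^*$ to the Cantor measure.

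With $\kappa_0=\log2/\log3$, we also have $|\{d_0<t\}\cap S|\le Ct|S|^{\kappa_0}$ for every interval $S$. For $|S|\ge3^{1-k}$ this follows from the equal distribution. For shorter intervals it follows from $|S|\le(2/3)^{k-1}|S|^{\kappa_0}$.

Let $\Omega\supset[0,1]^N$, and put $d(x)=d_0(x_1)$ in the cube and $d=1$ outside it. Then (5.3) holds with $\kappa=N-1+\kappa_0$. Consider $g=0$, $n=0$, $q=2$, $U=[0,1]$, $f=u$, $L=d(x)u-\beta y^2$, and $\bar u=0$. With $\xi^-=\max\{-\xi,0\}$ and $\nu_\tau$ as in the preceding proof,
$$Q_t(\cdot,\eta,\xi)\,dx=-\frac1{t^2}\int_0^{t\xi^-}\tau\,\nu_\tau\,d\tau\ \overset{*}{\rightharpoonup}\ -\frac12(\xi^-)^2\,\mathfrak m,$$
where $\mathfrak m$ is the product of the Cantor measure and the Lebesgue measure on $[0,1]^{N-1}$. Thus $W=v^2/2$ for $v\ge0$, and $W=+\infty$ for $v<0$.

By Theorem 4.4 and Proposition 5.4, for $(1-\kappa_0)/2<s<1$ the cost grows quadratically at $\bar u$ in the norm $\|\cdot\|_{-s}$ if and only if
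$$\int v^2\,d\mathfrak m>2\beta\int_\Omega z^2\,dx\qquad\text{for all }z\in H^1(\Omega)\setminus\{0\}\text{ with }Az=v\mathfrak m,\quad 0\le v\in L^2(\mathfrak m).$$
The measure $\mathfrak m$ is singular with respect to the Lebesgue measure and vanishes on every Lipschitz hypersurface. The curvature term is therefore neither a volume integral nor a surface integral.
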